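\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccot}{arccot}

\title{Minimal angle spread in isotropic convex bodies\\ with respect to the centroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
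Bauschke and DiBerardino showed that every chord of the probability simplex in $\RR^n$ through the uniform distribution subtends an angle of at least $\arccos((n-2)/(n+2))$ at the origin. We prove this lower bound for every convex body with the same affine hull, centroid and covariance as the simplex, and we show that exactly the twofold pyramids attain it. The proof also shows that in a $d$-dimensional convex body with identity covariance, every chord through the centroid has length at least $\sqrt{8(d+2)/(d+1)}$. This is sharp, and it exceeds the bound given by the Kannan--Lov\'asz--Simonovits inradius by a factor tending to $\sqrt2$. As an application, the angle bound holds in the local metrics of the universal and entropic barriers of every proper cone in $\RR^n$. It fails for some other barriers with the same parameter.
\end{abstract}

\section{Introduction}

We fix an integer $n\ge3$, equip $\RR^n$ with its standard inner product and norm, and write
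\begin{equation}
\boxed{\;\one:=(1,\dots,1),\qquad u:=\tfrac1n\one,\qquad
H:=\{x\in\RR^n\mid\scal{x}{\one}=1\}.\;}
\end{equation}
Let $K$ be a convex body in $H$, i.e., a compact convex subset of dimension $n-1$, and let $U$ be uniformly distributed on $K$. Our standing assumption is
\begin{equation}\label{e:iso}
\boxed{\;\EE U=u\quad\text{and}\quad
\Cov(U)=\frac{1}{n(n+1)}\Big(I-\frac1n\one\one^{\mathsf T}\Big).\;}
\end{equation}
These are the mean and covariance of the probability simplex $\Delta:=H\cap\RR^n_+$. Up to scale, \eqref{e:iso} is the isotropic position, so \emph{every} convex body of dimension $n-1$ has an affine image that satisfies it.

A \emph{central chord} $[a,b]$ is the intersection of $K$ with a line in $H$ through $u$, and its \emph{angle spread} is the angle $\measuredangle(a,b)$ between the vectors $a$ and $b$. Bauschke and DiBerardino \cite{BD} proved that the minimal angle spread of $\Delta$ is
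\begin{equation}
\boxed{\;\alpha_n:=\arccos\frac{n-2}{n+2}=2\arccot\sqrt{n/2}.\;}
\end{equation}
Their argument works with the coordinates of the simplex. We ask \emph{how small the angle spread can become when the body is free to vary}:
\begin{equation}\tag{P}\label{e:P}
\text{maximize }\ \frac{\scal ab}{\|a\|\|b\|}\ \text{ over all $K$ satisfying \eqref{e:iso} and all central chords $[a,b]$ of $K$.}
\end{equation}

Call $e\in K$ an \emph{apex} if $K=\conv(\{e\}\cup L)$ for some compact convex set $L$ of dimension $n-2$. A body with two distinct apices is a twofold pyramid over an arbitrary compact convex set of dimension $n-3$. The solution of \eqref{e:P} is as follows.

\begin{theorem}\label{t:main}
Let $K$ satisfy \eqref{e:iso}, and let $[a,b]$ be a central chord of $K$. Then
\begin{equation}\label{e:main}
-\frac{n-2}{n+2}\le\frac{\scal ab}{\|a\|\|b\|}\le\frac{n-2}{n+2},
\end{equation}
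that is, $\alpha_n\le\measuredangle(a,b)\le\pi-\alpha_n$. Moreover:
\begin{enumerate}
\item[\rm(i)] $\measuredangle(a,b)=\alpha_n$ if and only if $\{a,b\}=\{u\pm\frac1n(e-e')\}$ for two distinct apices $e,e'$ of $K$.
\item[\rm(ii)] $\|a-b\|\ge2\sqrt2/n$, with equality exactly for the chords in {\rm(i)}.
\item[\rm(iii)] $\measuredangle(a,b)=\pi-\alpha_n$ if and only if $u=\frac12(a+b)$ and $K=\conv(\{a,b\}\cup L)$ for some compact convex set $L\ni u$ of dimension $n-2$.
\item[\rm(iv)] The minimal angle spread of $K$ is at most $\pi/2$, with equality if and only if $K$ is a ball.
\end{enumerate}
\end{theorem}

The constant of \cite{BD} is therefore forced by convexity and the first two moments, and the simplex is a worst case among all convex bodies. For $K=\Delta$, item (i) gives the optimal pair $\frac1n(2,1,\dots,1,0)$, $\frac1n(0,1,\dots,1,2)$ found in \cite{BD}, up to permutation of the coordinates.

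The best earlier estimate that we know for a general $K$ comes from Kannan, Lov\'asz and Simonovits \cite[Theorem~4.1]{KLS}: $K$ contains the inscribed ball of $\Delta$. This gives $(n-2)/n$ on the right of \eqref{e:main}. Their inclusion is sharp at either end of a chord, so an improvement has to treat the two ends together. After rescaling to identity covariance in dimension $d=n-1$, their bound and item (ii) say that central chords have length at least
\[
2\sqrt{\frac{d+2}{d}}\qquad\text{and}\qquad 2\sqrt2\,\sqrt{\frac{d+2}{d+1}},
\]
respectively. When a body is normalized by its L\"owner ellipsoid instead of its covariance, an analogue of (ii) follows by polarity from Ball's bounds for bodies in John position \cite{Ball92}.

The proof reduces \eqref{e:P} to bounding the diameter of the dual body of $K$. This is a question about two nonnegative, jointly log-concave random variables, and polar coordinates turn it into a sign-change argument on an interval.

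Section~\ref{s:aux} contains the probabilistic inequalities. In Section~\ref{s:apex} we lift $K$ to a cone and characterize its apices. Two diameter bounds are derived in Section~\ref{s:diam}, and Theorem~\ref{t:main} is deduced in Section~\ref{s:cos}. Section~\ref{s:ext} extends (ii) to all moments of order $p\ge1$ and shows that an intermediate step of \cite{BD} extends only in part. Section~\ref{s:app} gives the application to barriers.

For a real random variable $X$ we write $\|X\|_p:=(\EE|X|^p)^{1/p}$. We call $X$ \emph{standard exponential} if $\PP(X>r)=\exp(-r)$ for $r\ge0$.

\section{Two auxiliary results}\label{s:aux}

We use three standard consequences of the Borell--Brascamp--Lieb inequalities \cite{Borell75,BL}.
\begin{enumerate}
\item[(F1)] The image of a log-concave density under a surjective linear map is log-concave. The tail function of a log-concave density on $\RR$ is log-concave.
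\item[(F2)] If $\Psi\colon\RR^2\to(0,+\infty]$ is convex and $\beta>1$, then $\tau\mapsto\big(\int_\RR\Psi(\tau,w)^{-\beta}\,dw\big)^{-1/(\beta-1)}$ is convex.
\item[(F3)] If $g$ is a one-dimensional marginal density of the uniform distribution on a convex body of dimension $d\ge2$, then $g^{1/(d-1)}$ is concave on its support.
\end{enumerate}

The first lemma is classical \cite{KPB}. We recall its proof because the equality case is needed.

\begin{lemma}\label{l:exp}
Let $p\ge1$, and let $X\ge0$ have a log-concave density and mean $1$. Then $\EE X^p\le\Gamma(p+1)$. For $p>1$, equality holds only if $X$ is standard exponential.
\end{lemma}

\begin{proof}
Put $\delta(r):=\PP(X>r)-\exp(-r)$, so that $\int_0^\infty\delta=0$. By (F1), $r+\log\PP(X>r)$ is concave, and it vanishes at $0$. Thus either $\delta\equiv0$, or there is a finite $r_0$ with $\delta\ge0$ on $[0,r_0]$ and $\delta\le0$ on $[r_0,\infty)$. In the second case
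\[
\EE X^p-\Gamma(p+1)=p\int_0^\infty\big(r^{p-1}-r_0^{p-1}\big)\delta(r)\,dr\le0,
\]
and the inequality is strict if $p>1$ and $\delta\not\equiv0$.
\end{proof}

For arbitrary nonnegative $X$ and $Y$, the norm $\|X-Y\|_p$ can be as large as $2^{1/p}\max\{\|X\|_p,\|Y\|_p\}$. The key point is that joint log-concavity removes the factor $2^{1/p}$.

\begin{lemma}\label{l:key}
Let $p\ge1$, and let $(X,Y)$ have a log-concave density $f$ on $\RR^2$ that vanishes outside $\RR^2_+$. Then
\begin{equation}\label{e:key}
\|X-Y\|_p\le\max\{\|X\|_p,\|Y\|_p\}.
\end{equation}
For $p>1$, equality holds only if $\|X\|_p=\|Y\|_p$.
\end{lemma}

\begin{proof}
\emph{Step 1: the angular density.} For $0<\tau<1$ set
\[
\rho(\tau):=\int_0^\infty r^{p+1}f\big(r\tau,r(1-\tau)\big)\,dr.
\]
If $h\ge0$ is continuous and positively homogeneous of degree $p$ on $\RR^2_+$, then
\begin{equation}\label{e:polar}
\EE h(X,Y)=\int_0^1h(\tau,1-\tau)\rho(\tau)\,d\tau.
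\end{equation}
The substitution $r=1/w$ gives $\rho(\tau)=\int_0^\infty\Psi(\tau,w)^{-(p+3)}\,dw$, where
\[
\Psi(\tau,w):=w\,f\Big(\frac\tau w,\frac{1-\tau}w\Big)^{-1/(p+3)}
\]
for $w>0$, and $\Psi:=+\infty$ for $w\le0$. The function $f^{-1/(p+3)}$ is convex, and $\Psi$ is its perspective composed with an affine map. So $\Psi$ is convex, and by (F2) so is $\rho^{-1/(p+2)}$. In particular, $\{\rho>c\}$ is an interval for every $c>0$.

\emph{Step 2: equal norms.} Suppose that $\EE X^p=\EE Y^p$, and write this number as $c/(p+1)$. Each of the functions $\tau^p$, $(1-\tau)^p$ and $|2\tau-1|^p$ has integral $1/(p+1)$ over $[0,1]$. By \eqref{e:polar}, we therefore know that
\begin{equation}\label{e:orth}
\int_0^1\tau^p(\rho-c)\,d\tau=\int_0^1(1-\tau)^p(\rho-c)\,d\tau=0,
\end{equation}
and we have to show that
\begin{equation}\label{e:goal}
\int_0^1|2\tau-1|^p(\rho-c)\,d\tau\le0.
\end{equation}
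If $\{\rho>c\}$ is a null set, then \eqref{e:orth} gives $\rho=c$ almost everywhere, and \eqref{e:goal} holds. Otherwise let $\tau_1<\tau_2$ be the endpoints of this interval. Put
\[
\omega(\tau):=\tau^p+(1-\tau)^p,\qquad
\xi(\tau):=\frac{\tau^p}{\omega(\tau)},\qquad
\phi(x):=\big|x^{1/p}-(1-x)^{1/p}\big|^p.
\]
Then $\xi$ is an increasing bijection of $[0,1]$, and $|2\tau-1|^p=\omega(\tau)\phi(\xi(\tau))$. The function $x\mapsto|x^{1/p}-1|^p$ is convex on $(0,\infty)$, because its derivative $\operatorname{sgn}(x-1)|1-x^{-1/p}|^{p-1}$ is nondecreasing. Taking its perspective shows that $\phi$ is convex on $[0,1]$.

Let $\psi$ be the affine function that agrees with $\phi$ at $\xi(\tau_1)$ and $\xi(\tau_2)$. Then $\phi\le\psi$ between these points and $\phi\ge\psi$ outside them, so
\[
\omega(\tau)\big(\phi(\xi(\tau))-\psi(\xi(\tau))\big)\big(\rho(\tau)-c\big)\le0\qquad(0<\tau<1).
\]
Now $\omega(\tau)\psi(\xi(\tau))$ is a linear combination of $\tau^p$ and $(1-\tau)^p$. Integrating and using \eqref{e:orth} yields \eqref{e:goal}.

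\emph{Step 3: unequal norms.} By symmetry, suppose that $\|Y\|_p=\theta\|X\|_p$ with $0<\theta<1$. Step 2 applies to $(X,Y/\theta)$, and hence
\[
\|X-Y\|_p\le(1-\theta)\|X\|_p+\theta\|X-Y/\theta\|_p\le\|X\|_p.
\]
Since $(X,Y)$ has a density, $X$ and $X-Y/\theta$ are not proportional. So the first inequality is strict when $p>1$.
\end{proof}

\begin{corollary}\label{c:key}
Let $(X,Y)$ be as in Lemma~\ref{l:key}. Then
\begin{equation}\label{e:rcs}
\EE XY\ge\tfrac12\|X\|_2\|Y\|_2.
\end{equation}
If also $\EE X=\EE Y=1$, then $\EE|X-Y|^p\le\Gamma(p+1)$ for all $p\ge1$, and equality for some $p>1$ forces both $X$ and $Y$ to be standard exponential.
\end{corollary}

\begin{proof}
For \eqref{e:rcs}, apply \eqref{e:key} with $p=2$ to $X/\|X\|_2$ and $Y/\|Y\|_2$. The rest follows by combining Lemmas~\ref{l:exp} and~\ref{l:key}.
\end{proof}

\begin{remark}
The convexity in Step 1 is a form of a theorem of Ball \cite{Ball88}. Inequality \eqref{e:rcs} is a log-concave counterpart of the reverse Cauchy--Schwarz inequality for nonnegative concave functions on an interval. See Bellman \cite{Bellman}, and Borell \cite{Borell73} for related inequalities in several dimensions.
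\end{remark}

\section{Determining the apices of $K$}\label{s:apex}

We pass from $K$ to the exponential measure on its cone, a standard device (see, e.g., \cite{Klartag}). Let $C:=\RR_+K$. Let $T$ be independent of $U$, with density $r^{n-1}\exp(-r)/\Gamma(n)$ on $\RR_+$, and set $Z:=TU$. The density of $Z$ is proportional to $\exp(-\scal{\one}{z})$ on $C$ and vanishes elsewhere, so it is log-concave. Because $\EE T=n$ and $\EE T^2=n(n+1)$, assumption \eqref{e:iso} is equivalent to
\begin{equation}\label{e:Z}
\EE Z=\one\quad\text{and}\quad\Cov(Z)=I.
\end{equation}
Define the dual cone and the \emph{dual body} by
\[
C^*:=\{y\in\RR^n\mid\scal yx\ge0\text{ for all }x\in C\},\qquad K^*:=C^*\cap H.
\]
The vector $\one$ is interior to both $C$ and $C^*$. Hence $K^*$ is a convex body in $H$ with $u$ in its relative interior, and $K^{**}=K$. For $y\in K^*$, the variable $\scal yZ$ is nonnegative and has mean $1$.

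\begin{lemma}\label{l:apex}
The apices of $K$ are exactly the points $y\in K^*$ for which $\scal yZ$ is standard exponential. An apex is a unit vector orthogonal to every other extreme point of $K$. If $e\ne e'$ are apices, then $\scal eZ$ and $\scal{e'}Z$ are independent.
\end{lemma}

\begin{proof}
Let $K=\conv(\{e\}\cup L)$ with $\dim L=n-2$, and let $y$ be the vector with $y\perp L$ and $\scal ye=1$. Then $C=\RR_+e\oplus\RR_+L$, and the density of $Z$ factorizes accordingly. Thus $X:=\scal yZ$ is standard exponential and independent of $Z-Xe$. By \eqref{e:Z},
\[
y=\Cov(Z,X)=\Var(X)\,e=e.
\]
So $e\in K^*$, $\|e\|=1$ and $e\perp L$. Every other extreme point of $K$ lies in $L$. This applies to any other apex $e'$, so $\scal{e'}Z=\scal{e'}{Z-Xe}$ is independent of $X$.

Conversely, let $y\in K^*$ and suppose that $T\scal yU$ is standard exponential. Then $\EE\scal yU^k=k!/\EE T^k$ for all positive integers $k$. These are the moments of the beta distribution with parameters $1$ and $n-1$, and they determine it. Hence
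\[
\PP(\scal yU\ge r)=(1-r)^{n-1}\qquad(0\le r\le1).
\]
In particular, the maximum of $\scal y\cdot$ over $K$ is $1$; let $e$ be a maximizer. For $0\le r<1$ we have
\[
re+(1-r)K\subseteq\{x\in K\mid\scal yx\ge r\}.
\]
These two convex bodies have the same volume, so they coincide. Every $x\in K$ with $\scal yx=r<1$ is therefore of the form $re+(1-r)x'$ with $x'\in L:=K\cap y^\perp$. Such points $x$ are dense in $K$, and so $K=\conv(\{e\}\cup L)$. The first part now gives $y=e$.
\end{proof}

\section{Bounding the diameters of $K^*$ and $K$}\label{s:diam}

The simplex satisfies $\Delta^*=\Delta$ and has diameter $\sqrt2$. We show that neither $K^*$ nor $K$ has a larger diameter.

\begin{proposition}\label{p:dual}
Let $y,y'\in K^*$. Then
\begin{equation}\label{e:moments}
\EE|\scal{y-y'}Z|^p\le\Gamma(p+1)\qquad(p\ge1),
\end{equation}
with equality when $y$ and $y'$ are distinct apices. Furthermore $\|y-y'\|\le\sqrt2$, with equality if and only if $y$ and $y'$ are distinct apices.
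\end{proposition}

\begin{proof}
We may assume that $y\ne y'$. Distinct points of $H$ are linearly independent, so by (F1) the pair $(\scal yZ,\scal{y'}Z)$ has a log-concave density. Corollary~\ref{c:key} gives \eqref{e:moments}. For distinct apices, the two variables are independent and standard exponential by Lemma~\ref{l:apex}. The modulus of their difference is then standard exponential too, and equality holds.

By \eqref{e:Z} and $y-y'\perp\one$, the left side of \eqref{e:moments} equals $\|y-y'\|^2$ when $p=2$. If it equals $2$, then $y$ and $y'$ are apices by Corollary~\ref{c:key} and Lemma~\ref{l:apex}.
\end{proof}

The bound for $K$ itself is a routine comparison with a double cone, and we claim no novelty for it. For $\ell>0$ let
\[
g_\ell(r):=\frac{n-1}{2\ell}\Big(1-\frac{|r|}{\ell}\Big)^{n-2}\qquad(|r|\le\ell).
\]
This is a probability density with second moment $2\ell^2/(n(n+1))$.

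\begin{proposition}\label{p:primal}
Let $v\perp\one$ be a unit vector, let $g$ be the density of $\scal v{nU}$, and let $2\ell$ be the length of its support. Then $\ell\le n/\sqrt2$, with equality if and only if $g=g_\ell$. Consequently, $\diam K\le\sqrt2$.
\end{proposition}

\begin{proof}
Let $g^\circ$ be obtained from $g$ by centering each superlevel interval at $0$. This lowers the second moment, strictly unless $g=g^\circ$. By (F3), and because Steiner symmetrization preserves convexity, $(g^\circ)^{1/(n-2)}$ is concave on $(-\ell,\ell)$. Hence $g^\circ/g_\ell$ is nondecreasing in $|r|$. Both densities integrate to $1$, so there is $r_0$ with $(r^2-r_0^2)(g^\circ-g_\ell)\ge0$ on $(-\ell,\ell)$. Integrating this and using \eqref{e:iso}, we get
\[
\frac n{n+1}=\int r^2g\ge\int r^2g^\circ\ge\int r^2g_\ell=\frac{2\ell^2}{n(n+1)},
\]
with equality throughout exactly when $g=g^\circ=g_\ell$. Finally, $2\ell/n$ is the width of $K$ in the direction $v$, and the diameter is the largest width.
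\end{proof}

\section{Maximizing and minimizing the cosine quotient}\label{s:cos}

We now prove Theorem~\ref{t:main}. Write the endpoints of the chord as
\begin{equation}\label{e:st}
a=\tfrac1n(\one-sv),\qquad b=\tfrac1n(\one+tv),
\end{equation}
where $v\perp\one$ is a unit vector and $s,t>0$. Then
\begin{equation}\label{e:angle}
\measuredangle(a,b)=\arctan\frac s{\sqrt n}+\arctan\frac t{\sqrt n}
=\arccot\frac{\sqrt n}s+\arccot\frac{\sqrt n}t.
\end{equation}
Since $a$ and $b$ lie on the boundary of $C$, there are $y,y'\in K^*$ with $\scal ya=\scal{y'}b=0$, that is,
\begin{equation}\label{e:yy}
\scal yv=\frac1s,\qquad\scal{y'}v=-\frac1t.
\end{equation}
Propositions~\ref{p:dual} and~\ref{p:primal} give
\begin{equation}\label{e:two}
\frac1s+\frac1t=\scal{y-y'}v\le\|y-y'\|\le\sqrt2
\qquad\text{and}\qquad s+t=n\|a-b\|\le\sqrt2\,n.
\end{equation}
On $(0,\infty)$, $\arccot$ is decreasing and strictly convex, while $\arctan$ is increasing and strictly concave. So \eqref{e:angle} and \eqref{e:two} yield
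\[
\alpha_n=2\arccot\sqrt{n/2}\le\measuredangle(a,b)\le2\arctan\sqrt{n/2}=\pi-\alpha_n.
\]
This is \eqref{e:main}. Equality holds on the left exactly when $s=t=\sqrt2$, and on the right exactly when $s=t=n/\sqrt2$.

\medskip\noindent\emph{Item} (i).
If $s=t=\sqrt2$, then \eqref{e:two} forces $y-y'=\sqrt2\,v$. By Proposition~\ref{p:dual}, $y$ and $y'$ are distinct apices, and \eqref{e:st} becomes $\{a,b\}=\{u\pm\frac1n(y-y')\}$. Conversely, distinct apices are orthonormal by Lemma~\ref{l:apex}, so a chord of this form has $s=t=\sqrt2$.

Every pair of distinct apices $e,e'$ does produce such a chord. Indeed, for $v=(e-e')/\sqrt2$ the inequalities $\scal ea\ge0$ and $\scal{e'}b\ge0$ give $s,t\le\sqrt2$, and then \eqref{e:two} gives $s=t=\sqrt2$.

\medskip\noindent\emph{Item} (ii).
By \eqref{e:two}, $s+t\ge4/(1/s+1/t)\ge2\sqrt2$, with equality exactly when $s=t=\sqrt2$.

\medskip\noindent\emph{Item} (iii).
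If $s=t=n/\sqrt2$, then Proposition~\ref{p:primal} gives $g=g_\ell$ with $\ell=s$. Put $L:=K\cap v^\perp$. The two pyramids over $L$ with vertices $a$ and $b$ lie in $K$, and their sections orthogonal to $v$ have the same volumes as those of $K$. So their union is $K$.

Conversely, let $K$ have the stated form. The linear map that fixes $L$ pointwise and sends $v$ to $-v$ preserves $K$, hence also the law of $Z$. By \eqref{e:Z} it is orthogonal, so $v\perp L$. Since $[a,b]$ meets $L$, the body $K$ is the union of the two pyramids. Thus $g=g_\ell$ with $\ell=s=t$, and $\ell=n/\sqrt2$ by Proposition~\ref{p:primal}.

\medskip\noindent\emph{Item} (iv).
Regard $s$ and $t$ as continuous functions on the unit sphere of $\one^\perp$, with $s(v)=t(-v)$. By \eqref{e:iso}, $\EE\|nU-\one\|^2=n(n-1)/(n+1)$. In polar coordinates this reads $\int t^{n+1}\,dv=n\int t^{n-1}\,dv$. If every angle spread is at least $\pi/2$, then $st\ge n$ everywhere, and so
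\[
s^{n+1}+t^{n+1}\ge st\,(s^{n-1}+t^{n-1})\ge n\,(s^{n-1}+t^{n-1}).
\]
The two outer expressions have the same integral. Hence $s=t=\sqrt n$ everywhere, and $K$ is a ball. Conversely, the ball satisfying \eqref{e:iso} has $s=t=\sqrt n$, so all its angle spreads equal $\pi/2$. This finishes the proof of Theorem~\ref{t:main}.

\section{Extending the bound (other moments and unequal half-chords)}\label{s:ext}

The optimal chords of \cite{BD} remain optimal when the second moment is replaced by any other moment of order $p\ge1$. For $z\perp\one$ let
\[
N_p(z):=\max\big\{\scal wz\ \big|\ w\perp\one,\ \|\scal wU\|_p\le1\big\}.
\]
This is the norm whose unit ball is the $L_p$-centroid body of $K-u$, introduced (with a different scaling) in \cite{LZ}. The number $N_p(b-a)$ is an affine invariant, so the next theorem applies to chords through the centroid of any convex body of dimension $n-1$.

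\begin{theorem}\label{t:p}
For every $p\ge1$ and every central chord $[a,b]$ of $K$,
\[
N_p(b-a)\ge\frac4n\,\kappa,\qquad\text{where }\ \kappa:=\Big(\frac{\Gamma(n+p)}{\Gamma(n)\Gamma(p+1)}\Big)^{1/p}.
\]
Equality holds for the chords in Theorem~\ref{t:main}{\rm(i)}.
\end{theorem}

\begin{proof}
Take $y,y'$ as in \eqref{e:yy}. Since $\EE T^p=\Gamma(n+p)/\Gamma(n)$, inequality \eqref{e:moments} says that $\|\scal{y-y'}U\|_p\le1/\kappa$. The bound follows because
\[
\scal{y-y'}{b-a}=\frac{s+t}n\Big(\frac1s+\frac1t\Big)\ge\frac4n.
\]
Now let $b-a=\frac2n(e-e')$ for distinct apices $e,e'$. By Lemma~\ref{l:apex}, the reflection $R$ in $(e-e')^\perp$ swaps $e$ and $e'$ and fixes all other extreme points, so it preserves $K$. For $w\perp\one$ we have $w-Rw=\scal w{e-e'}(e-e')$. The equality case of \eqref{e:moments} therefore gives
\[
2\|\scal wU\|_p\ge\|\scal{w-Rw}U\|_p=|\scal w{e-e'}|/\kappa.
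\]
Thus $N_p(b-a)\le4\kappa/n$.
\end{proof}

For $p=1$ the bound is $4$ in every dimension. Letting $p\to\infty$ recovers the known fact that a chord through the centroid is at least $2/n$ times as long as any parallel chord (see \cite{Fradelizi}).

Not every step of \cite{BD} carries over. In the simplex, $1/s$ and $-1/t$ are the largest and smallest coordinates of $v$. Averaging the remaining coordinates, as in \cite[Section~5]{BD}, gives
\begin{equation}\label{e:curve}
\frac1{s^2}+\frac1{t^2}+\frac1{n-2}\Big(\frac1s-\frac1t\Big)^2\le1,
\end{equation}
which is stronger than $1/s+1/t\le\sqrt2$. For general bodies, \eqref{e:curve} holds when the chord is nearly balanced, but not always.

\begin{proposition}
\begin{enumerate}
\item[\rm(i)] Inequality \eqref{e:curve} holds for every $K$ satisfying \eqref{e:iso} and every central chord with $|s-t|\le\frac{n-2}{4n}(s+t)$.
\item[\rm(ii)] For all sufficiently large $n$, some $K$ satisfying \eqref{e:iso} has a central chord with $s^{-2}+t^{-2}>1$.
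\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\theta:=(1/s-1/t)/(n-2)$, $\lambda:=1/s+\theta$ and $\mu:=1/t-\theta$. The hypothesis says that $|\lambda-\mu|\le(\lambda+\mu)/4$. So $\lambda,\mu>0$, and both $\lambda/\mu$ and $\mu/\lambda$ are at least $3/5>2-\sqrt2$.

Let $X:=\scal yZ$ and $Y:=\scal{y'}Z$ with $y,y'$ as in \eqref{e:yy}, and let $Q(x_1,x_2):=x_1^2-x_1x_2+x_2^2$. By \eqref{e:rcs},
\[
\EE(\lambda X-\mu Y)^2\le Q(\lambda\|X\|_2,\mu\|Y\|_2).
\]
The right side is convex in $(\|X\|_2,\|Y\|_2)$, which lies in $[1,\sqrt2]^2$ by Lemma~\ref{l:exp}. At each corner of this square it is at most $2Q(\lambda,\mu)$. This is clear on the diagonal; at $(\sqrt2,1)$ it follows from
\[
2Q(\lambda,\mu)-Q(\sqrt2\lambda,\mu)=\mu\big(\mu-(2-\sqrt2)\lambda\big)\ge0,
\]
and the remaining corner is symmetric. Therefore
\[
\|\lambda y-\mu y'\|^2=\Var(\lambda X-\mu Y)\le2Q(\lambda,\mu)-(\lambda-\mu)^2=\lambda^2+\mu^2.
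\]
Since $\scal{\lambda y-\mu y'}{v+\theta\one}=\lambda^2+\mu^2$, the Cauchy--Schwarz inequality gives $\lambda^2+\mu^2\le1+n\theta^2$. This is \eqref{e:curve}.

(ii) For $n>12$ consider the truncated cone
\[
\big\{(r,w)\in[0,10]\times\RR^{n-2}\ \big|\ \|w\|\le1-r/(n-2)\big\}.
\]
Let $m_n$ and $\sigma_n^2$ be the mean and variance of $r$ under its uniform distribution. Rescaling $r$ and $w$ separately and applying a rigid motion brings this body into the position \eqref{e:iso}. Its axis becomes a central chord with
\[
\frac1{s^2}+\frac1{t^2}=\frac{n+1}n\,\sigma_n^2\Big(\frac1{m_n^2}+\frac1{(10-m_n)^2}\Big).
\]
The density of $r$ is proportional to $(1-r/(n-2))^{n-2}$, which tends uniformly to $\exp(-r)$ on $[0,10]$. With $E:=\exp(10)$ it follows that
\[
m_n\to1-\frac{10}{E-1}<1,\qquad\sigma_n^2\to1-\frac{100E}{(E-1)^2}>0.995.
\]
So the limit of $s^{-2}+t^{-2}$ exceeds $0.995\cdot1.01>1$.
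\end{proof}

\section{An application in conic optimization}\label{s:app}

In this section $C\subseteq\RR^n$ is any \emph{proper} cone, i.e., closed, convex, pointed and with nonempty interior. An \emph{$n$-normal barrier} for $C$ is a convex $C^3$ function $F$ on $\operatorname{int}C$ that tends to $+\infty$ at the boundary and satisfies $F(\lambda x)=F(x)-n\log\lambda$ for $\lambda>0$, as well as $|F'''|\le2(F'')^{3/2}$ along every line. At each interior point $x$, the Hessian $\nabla^2F(x)$ defines a local inner product with norm $\|\cdot\|_x$. A two-dimensional subspace containing $x$ meets $C$ in a wedge. We call the angle of this wedge in the local inner product an \emph{angle spread at $x$}.

\subsection*{A guiding example}

For $C=\RR^n_+$ and $F(x)=-\sum_i\log x_i$, the local inner product at $\one$ is the standard one. The result of \cite{BD} thus says that the minimal angle spread of the logarithmic barrier is $\alpha_n$.

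\subsection*{Earlier work}

For a proper cone $D$ and $y\in\operatorname{int}D^*$, put $\Phi_D(y):=\log\int_D\exp(-\scal yz)\,dz$. The \emph{universal barrier} of $C$ is $\Phi_{C^*}$ \cite{NN,Guler}, and the \emph{entropic barrier} is $x\mapsto\sup_y\{-\scal xy-\Phi_C(y)\}$ \cite{BE}. Both are $n$-normal \cite{BE,LY}, and on $\RR^n_+$ both equal the logarithmic barrier up to an additive constant.

Every $n$-normal barrier has $\|x\|_x^2=n$, and its Dikin ellipsoid $\{x+h\mid\|h\|_x\le1\}$ lies in $C$ \cite{NN}. So all its angle spreads are at least
\begin{equation}\label{e:dikin}
2\arcsin\frac1{\sqrt n}=\arccos\frac{n-2}n.
\end{equation}
Hildebrand \cite{Hildebrand} studies closely related comparisons between Riemannian metrics and the Hilbert metric, and their optimality, under a bound on third derivatives.

\subsection*{Sharp bounds}

For the two barriers above, \eqref{e:dikin} improves to the value attained by the orthant.

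\begin{corollary}\label{c:barrier}
Let $F$ be the universal or the entropic barrier of a proper cone $C\subseteq\RR^n$, and let $x\in\operatorname{int}C$.
\begin{enumerate}
\item[\rm(i)] Every angle spread at $x$ lies in $[\alpha_n,\pi-\alpha_n]$.
\item[\rm(ii)] If $\|h\|_x\le\sqrt2$, then $x+h\in C$ or $x-h\in C$.
\end{enumerate}
The lower bound $\alpha_n$ and the radius $\sqrt2$ are optimal for $C=\RR^n_+$.
\end{corollary}

\begin{proof}
Let $D$ be a proper cone and $y\in\operatorname{int}D^*$. Let $Z$ have density proportional to $\exp(-\scal yz)$ on $D$, and put $\bar z:=\EE Z=-\nabla\Phi_D(y)$. By Legendre duality, $y\mapsto\bar z$ is a bijection onto $\operatorname{int}D$. The universal barrier of $D^*$ has Hessian $\Cov(Z)$ at $y$, and the entropic barrier of $D$ has Hessian $\Cov(Z)^{-1}$ at $\bar z$. Homogeneity gives $\Cov(Z)y=\bar z$ and $\scal y{\bar z}=n$.

Linear changes of coordinates alter these barriers only by additive constants. So we may assume that $\Cov(Z)=I$ and, after a rotation, that $y=\bar z=\one$. Then $K:=D\cap H$ satisfies \eqref{e:Z}, hence \eqref{e:iso}.

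Take $D=C$ for the entropic barrier and $D=C^*$ for the universal barrier. In both cases $x=\one$, the local inner product is the standard one, and $\{C\cap H,C^*\cap H\}=\{K,K^*\}$. The proof of \eqref{e:main} used only that the body and its dual have diameter at most $\sqrt2$. It therefore applies to both $K$ and $K^*$, which gives (i).

If neither $\one+h$ nor $\one-h$ lies in $C$, there are $w,w'\in C^*\cap H$ with $\scal wh>1$ and $\scal{w'}h<-1$. Then $2<\scal{w-w'}h\le\sqrt2\|h\|$, which proves (ii). For optimality, use the direction $(1,0,\dots,0,-1)$ at $\one\in\RR^n_+$.
\end{proof}

Corollary~\ref{c:barrier} does not follow from $n$-normality. The next example shows that \eqref{e:dikin} cannot be improved in that generality.

\begin{proposition}
For every $\varepsilon\in(0,1)$ there is an $n$-normal barrier on a circular cone in $\RR^n$, and a point $x$, such that every angle spread at $x$ equals $\arccos\frac{n-2}{n+2\varepsilon}$.
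\end{proposition}

\begin{proof}
Put $m:=n-1$. For $(\tau,w)\in\RR\times\RR^m$ let
\[
r:=\sqrt{\|w\|^2+\varepsilon^2\tau^2},\qquad A:=\tau-r,\qquad B:=\tau+r/m,\qquad F:=-\log A-m\log B.
\]
Then $F$ is smooth in the interior of $C:=\{\|w\|\le\sqrt{1-\varepsilon^2}\,\tau\}$, tends to $+\infty$ at the boundary, and has the required homogeneity.

Differentiate along any line. As $r$ is a norm and $r^2$ is quadratic, $r''\ge0$ and $rr'''=-3r'r''$. Set
\[
\alpha:=-\frac{A'}A,\qquad\beta:=-\frac{B'}B,\qquad\gamma^2:=\frac{n\,rr''}{2mAB},\qquad\zeta:=\frac{2n\,r'r''}{mAB}.
\]
Then $F'=\alpha+m\beta$, $\alpha'=\alpha^2+r''/A$ and $\beta'=\beta^2-r''/(mB)$. Using $B-A=nr/m$, we find $F''=\alpha^2+m\beta^2+2\gamma^2$ and
\[
2r''\Big(\frac\alpha A-\frac\beta B\Big)=4\gamma^2(\alpha+\beta)+\zeta,\qquad
(2\gamma^2)'=2\gamma^2(\alpha+\beta)-\zeta.
\]
Hence $F'''=2\alpha^3+2m\beta^3+6\gamma^2(\alpha+\beta)$. In terms of the symmetric matrix
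\[
M:=\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix}\oplus\beta I_{m-1},
\]
this says that $F''=\tr M^2$ and $F'''=2\tr M^3$. Since $|\tr M^3|\le(\tr M^2)^{3/2}$, the barrier is $n$-normal.

Take $x=(1,0)$ and $h=(0,w)$ with $\|w\|^2=1-\varepsilon^2$, so that $x\pm h$ lie on the boundary of $C$. By symmetry, $h$ is locally orthogonal to $x$. In the direction $h$ at $x$ we have $\alpha=\beta=0$ and $rr''=\|w\|^2$, so $\|h\|_x^2=n(1+\varepsilon)/(m+\varepsilon)$. The cosine of the angle spread is therefore
\[
\frac{\|x\|_x^2-\|h\|_x^2}{\|x\|_x^2+\|h\|_x^2}=\frac{n-2}{n+2\varepsilon}.\qedhere
\]
\end{proof}

\end{document}
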